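# Sharp Conditions for Uniform Loss and Mean Efficiency of the $GC_p$ Criterion in Normal Multivariate Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variable selection by a generalized $C_p$ ($GC_p$) criterion with $n$ observations, $p$ responses, $k$ explanatory variables and an unknown covariance matrix. A finite-sample bound gives loss and mean efficiency without assumptions on the design or the regression coefficients. It permits $k\to\infty$, $(k+p)/n\to1$ and a misspecified full model. When the full model is correct, the worst-case relative excess risk of the modified $C_p$ criterion is of order
$$\sqrt{\frac{\log k}{p}}+\sqrt{\frac{\min(k,p)}{n-k-p+1}}$$
whenever this quantity is small, and no selection rule attains a smaller order. This yields necessary and sufficient conditions for uniform efficiency, both on the dimensions and on the penalty. When $k$ and $p$ are proportional to $n$, we prove efficiency over every candidate family, including all subsets, if the Gram matrix has condition number $o(n)$. This condition is also sharp for general candidate families.

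Key words: Generalized $C_p$ criterion, High-dimensionality, Loss efficiency, Mean efficiency, Minimax lower bound, Variable selection.

## 1. Introduction

Multivariate linear regression predicts several responses from a common set of explanatory variables, and its accuracy depends on which of these variables are kept. Let $Y$ be an $n\times p$ response matrix and $X$ a non-stochastic $n\times k$ matrix of rank $k$. We assume throughout that
$$Y\sim N_{n\times p}(\Gamma,\Sigma\otimes I_n),\qquad m=n-k-p+1\ge1, \tag{1}$$
where $\Gamma$ and the positive definite matrix $\Sigma$ are unknown. A subset $j$ of $\omega=\{1,\dots,k\}$, with $k_j$ elements, denotes the candidate model that uses the corresponding columns $X_j$ of $X$. The full model is called correct if $\Gamma=X\Theta$ for some $\Theta$.

We select $j$ from a family $\mathcal J$ by minimizing the $GC_p$ criterion (Atkinson, 1980; Nagai *et al.*, 2012), whose penalty is $\alpha pk_j$. The modified $C_p$ ($MC_p$) criterion of Fujikoshi and Satoh (1997) is a special case. A criterion is efficient if the loss, or the expected loss, of the selected model is asymptotically equivalent to the smallest one in $\mathcal J$.

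Yanagihara (2020) gave sufficient conditions on $\alpha$ for loss and mean efficiency. There, $k$ is fixed, $p/n\to c_0<1$, the true model is a candidate, and $X'X/n$ has a positive definite limit. The parameters grow by appending responses, and mean efficiency requires a polynomial bound on the signal.

The closest other work is Imori (2023), which allows growing $k$ and misspecification, and shows that its condition on the penalty is necessary. As we recall them, its assumptions include $\lim(k+p)/n<1$, $\log\#\mathcal J=o(n)$ and the summability condition of Shibata (1981). It also restricts the noncentrality matrices and, for mean efficiency, the ratio of the largest risk to the smallest. The bound on $\#\mathcal J$ excludes all-subsets selection when $k$ is proportional to $n$. In that regime Bai *et al.* (2018) and Oda and Yanagihara (2019) studied consistency, which needs conditions on the signal. In multi-task regression, Lounici *et al.* (2011) observed that the cost of selection disappears from the convergence rate when $p$ exceeds $\log k$. Solnon *et al.* (2012) obtained oracle inequalities based on a consistent estimator of $\Sigma$.

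This paper determines when efficiency can hold with no assumption on the signal. We remove the restrictions on the signal, on $\#\mathcal J$ and on $\lim(k+p)/n$ in the ways made precise in Theorems 1 and 2. We obtain a convergence rate and show that it is optimal among all selection rules. Consistent estimation of $\Sigma$ is not needed.

Section 2 fixes the notation. Section 3 states the results, and Section 4 applies them to familiar criteria. All proofs are in the Appendix.

## 2. Formulation of Uniform Loss and Mean Efficiency Properties

The Frobenius, operator and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$. For a random variable $Z$, put $|Z|_q=(E|Z|^q)^{1/q}$. The letters $c$ and $C$ denote positive absolute constants, sufficiently small and sufficiently large respectively, which may change between occurrences.

Let $P_j$ be the projection onto the column space of $X_j$, and let $S=Y'(I_n-P_\omega)Y/(n-k)$. For $\alpha>0$, define
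$$GC_p(j|\alpha)=\mathrm{tr}\{Y'(I_n-P_j)YS^{-1}\}+\alpha pk_j,$$
and let $\hat j_\alpha$ be a minimizer over $\mathcal J$. The $MC_p$ criterion has $\alpha=2(n-k)/(m-2)$, for $m>2$.

Put $\mathcal E=(Y-\Gamma)\Sigma^{-1/2}$ and $n\delta_j=\|(I_n-P_j)\Gamma\Sigma^{-1/2}\|^2$. The loss and its mean are
$$\mathcal L(j)=\|(P_jY-\Gamma)\Sigma^{-1/2}\|^2=n\delta_j+\|P_j\mathcal E\|^2,\qquad \mathcal R(j)=n\delta_j+pk_j .$$
Write $\mathcal L_0=\min_{\mathcal J}\mathcal L(j)$ and $\mathcal R_0=\min_{\mathcal J}\mathcal R(j)$, and assume $\mathcal R_0>0$. A *selection rule* $\hat j$ is any measurable, possibly randomized, function of $(X,\mathcal J,Y)$ with values in $\mathcal J$. Limits are taken as $n\to\infty$, and every other quantity may depend on $n$.

**Definition 1** *A rule is asymptotically loss efficient if $\mathcal L(\hat j)/\mathcal L_0\to1$ in probability. It is asymptotically mean efficient if $E[\mathcal L(\hat j)]/\mathcal R_0\to1$.*

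Let $\mathcal P$ be the set of all $(X,\mathcal J,\Theta,\Sigma)$ with the given dimensions, where $\Gamma=X\Theta$ and $\emptyset\notin\mathcal J$. The empty model is excluded because it would give $\mathcal R_0=0$ at $\Theta=O$.

**Definition 2** *A rule is uniformly loss (mean) efficient if the corresponding convergence in Definition 1 is uniform over $\mathcal P$.*

Both kinds of efficiency follow from the convergence to zero of
$$\mathcal G(\alpha)=E\left|\frac{\mathcal L(\hat j_\alpha)}{\mathcal R_0}-1\right|+E\left|\frac{\mathcal L_0}{\mathcal R_0}-1\right| .$$
We bound $\mathcal G(\alpha)$ in terms of
$$\beta=\left|\frac{\alpha m}{n-k}-2\right|,\qquad \tau=\|(I_n-P_\omega)\Gamma\Sigma^{-1/2}\|_{\rm op}^2,\qquad K=2k\max\{1,p/\mathcal R_0\},$$
and the number $\gamma\ge1/\mathcal R_0$ defined by
$$\sum_{j\in\mathcal J}e^{-\gamma\mathcal R(j)}=e^{-1}. \tag{2}$$
For $MC_p$, $\beta=4/(m-2)$. Shibata's condition, that $\sum_jx^{\mathcal R(j)}\to0$ for every $x\in(0,1)$, is equivalent to $\gamma\to0$.

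There are at most $k^s$ models of size $s$, and $\sum_{s\ge1}8^{-s}<e^{-1}$. Hence on $\mathcal P$ we have
$$\gamma\le\frac{\log(8k)}{p},\qquad K=2k,\qquad\tau=0. \tag{3}$$

## 3. Main Results

### 3.1. A Finite-sample Efficiency Bound

Replacing $Y$ by $Y\Sigma^{-1/2}$ changes neither the criterion nor the loss. We therefore take $\Sigma=I_p$ in the lemmas of this section and in the proofs of the upper bounds. Put
$$W=(n-k)S,\qquad\Omega=mW^{-1},\qquad H=\Omega-I_p,\qquad T_j=Y'(P_\omega-P_j)Y .$$
Then $\Omega$ is independent of $P_\omega Y$, and
$$\frac{m}{n-k}GC_p(j|\alpha)=mp+\mathrm{tr}(T_j\Omega)+\frac{\alpha m}{n-k}pk_j. \tag{4}$$

Fix $\ell\in\mathcal J$ with $\mathcal R(\ell)=\mathcal R_0$, and define
$$\xi_j=\frac1{\mathcal R(j)}\Big[\,2\big|\mathrm{tr}\{\Gamma'(P_\ell-P_j)\mathcal E\}\big|+\sum_{u\in\{j,\ell,j\cup\ell\}}\big|\|P_u\mathcal E\|^2-pk_u\big|\,\Big],\qquad\xi=\max_{j\in\mathcal J}\xi_j .$$
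Both $\xi_j$ and $T_j$ are functions of $P_\omega Y$. The first lemma uses the weighted union bound of Shibata (1981) and Birgé and Massart (2001) (see Appendix A.1).

**Lemma 1** *For $x>0$, $P(\xi_j>x)\le8\exp\{-c\mathcal R(j)\min(x,x^2)\}$. If $\gamma\le1$, then $E\xi\le C\sqrt\gamma$.*

The matrix $H$ can have a large operator norm. In fixed directions, however, its size is governed by $m$ (see Appendix A.2).

**Lemma 2** *Suppose that $\tau\le m$. Let $A$ be a non-random symmetric matrix and $\Pi$ a non-random orthogonal projection of rank at most $d$.*

(1) *If $1\le q\le m/10$, then $|\mathrm{tr}(AH)|_q\le C\|A\|_{\rm tr}\sqrt{(q+\tau)/m}$.*

(2) *If $A\ne O$ is positive semidefinite and $q\ge1$, then $|\mathrm{tr}A/\mathrm{tr}(A\Omega)|_q\le C(1+q/m)$.*

(3) *If $t\ge0$ and $d+\tau+t\le cm$, then $P\big(\|\Pi H\Pi\|_{\rm op}>C\sqrt{(d+\tau+t)/m}\big)\le2e^{-t}$.*

For a nonempty $\mathcal J'\subseteq\mathcal J$, we measure the effect of estimating $\Sigma$ by
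$$\eta(\mathcal J')=\max_{j\in\mathcal J'}\frac{|\mathrm{tr}\{(T_j-T_\ell)H\}|}{(1+\xi_j)\mathcal R(j)},\qquad\eta=\eta(\mathcal J).$$
The next two lemmas bound this quantity and relate it to efficiency (see Appendices A.3 and A.4).

**Lemma 3** *Let $d=1+\min\{k,p,\log\#\mathcal J'\}$. If $t\ge0$ and $d+\tau+t\le cm$, then*
$$P\big(\eta(\mathcal J')>C\sqrt{(d+\tau+t)/m}\big)\le2e^{-t}.$$

**Lemma 4** *If $\gamma$, $\beta$ and $(1+\tau)/m$ are at most $c$, then*
$$\mathcal G(\alpha)\le C\left\{\sqrt\gamma+\beta+E\min(\eta,1)+K^2P(\eta>1/8)^{1/2}\right\}.$$

The factor $K^2$ does not grow with the signal. This is why the first main theorem needs no upper bound on the signal (see Appendix A.5).

**Theorem 1** *Let $D=\min\{k,p,\log\#\mathcal J\}+\log K+\tau$ and*
$$\varepsilon=\sqrt\gamma+\sqrt{D/m}+\beta .$$
*For all $X$, $\mathcal J$, $\Gamma$, $\Sigma$ and $\alpha$ with $\varepsilon\le c$, we have $\mathcal G(\alpha)\le C\varepsilon$. In particular, the $GC_p$ criterion is asymptotically loss and mean efficient whenever $\varepsilon\to0$.*

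For example, suppose that $\liminf m/n>0$ and $\tau+\log\#\mathcal J=o(n)$. Then Shibata's condition and $\beta\to0$ suffice for both properties, with no further restriction on the noncentrality matrices or the risks.

Theorems 1 and 2 of Yanagihara (2020) distinguish two cases. In the first, $c_0>0$ and some true variable has a bounded signal. The penalty condition C3 used there is equivalent to $\beta\to0$, while $\gamma=O(1/p)$ and $D=O(1)$. This case is thus contained in Theorem 1.

In the second case the true model is separated from its competitors, and loss efficiency comes from consistency (Yanagihara, 2016). Lemma 2 extends this case as follows (see Appendix A.6).

**Proposition 1** *Let $k$ be bounded, $m\to\infty$, and $P_{j_*}\Gamma=\Gamma$ for a nonempty $j_*\in\mathcal J$. Put $a=\alpha m/(n-k)-1$, and suppose that*
$$a\sqrt{\min(p,m)}\to\infty,\qquad\min_{j\in\mathcal J,\ j\not\supseteq j_*}\frac{n\delta_j}{(1+a)p}\to\infty .$$
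*Then $GC_p$ is asymptotically loss efficient. It is also asymptotically mean efficient if $\log(1+a)=O(m)$.*

In that second case, Conditions C1 and C2 of Yanagihara (2020) imply the two displayed conditions. Together with Assumption A3 there, they also give $\log(1+a)=O(\log n)$. Both theorems of that paper therefore follow from Theorem 1 and Proposition 1.

### 3.2. Efficiency When $k$ and $p$ Are Proportional to $n$

Theorem 1 does not apply when $k$, $p$ and $\log\#\mathcal J$ are all of order $n$. Here the design matters. Let $\kappa=\lambda_{\max}(X'X)/\lambda_{\min}(X'X)$.

The idea is that the large eigenvalues of all $2^k$ matrices $T_j$ are captured by only $e^{o(n)}$ subspaces, each of dimension $o(n)$. The remainders concentrate strongly enough for a union bound over all subsets. This gives the following lemma (see Appendix A.7).

**Lemma 5** *Suppose that $\liminf m/n>0$ and $\kappa+\tau=o(n)$. There are positive numbers $\zeta_n\to0$ such that, with probability $1-O(e^{-n^{2/3}})$,*
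$$|\mathrm{tr}(T_jH)|\le\zeta_n\,\mathrm{tr}T_j\quad\text{for all }j\subseteq\omega .$$

Combining it with Lemmas 3 and 4 gives the second main theorem (see Appendix A.8).

**Theorem 2** *Suppose that $\liminf m/n>0$, $\kappa+\tau=o(n)$, $\gamma\to0$ and $\beta\to0$. Then $\mathcal G(\alpha)\to0$, whatever the size of $\mathcal J$.*

By (3), the condition $\gamma\to0$ holds for the family of all nonempty subsets as soon as $p/\log(2k)\to\infty$.

### 3.3. Necessary and Sufficient Conditions

Call $(X,\mathcal J)$ *$\rho$-hard* if, in the model $\Gamma=X\Theta$, every selection rule satisfies
$$\sup_{\Theta,\Sigma}\frac{E[\mathcal L(\hat j)]}{\mathcal R_0}\ge1+\rho\qquad\text{and}\qquad\sup_{\Theta,\Sigma}P\big(\mathcal L(\hat j)\ge(1+\rho)\mathcal L_0\big)\ge\frac1{20}.$$
The following lower bounds hold for all dimensions with $m\ge1$ (see Appendix A.9).

**Theorem 3**

(1) *Let $k\ge2$, and let $\mathcal J$ consist of all nonempty subsets. For some $X$, the pair $(X,\mathcal J)$ is $\rho$-hard with*
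$$\rho=c\max\left\{\min\Big(1,\sqrt{\frac{\log k}{p}}\Big),\ \frac1{\sqrt{m+k+1}}\right\}.$$

(2) *Let $d$ be an integer with $2\le d\le\min(k/2,p)$, and let $\mathcal J$ consist of all nonempty subsets with at most $k-d$ elements. For some $X$ with $\kappa=8(d+1)$, the pair $(X,\mathcal J)$ is $\rho$-hard with $\rho=c\sqrt{d/(m+d)}$.*

The term $\sqrt{\log k/p}$ is analogous to the lower bound for selectors from a fixed dictionary in Rigollet and Tsybakov (2012, Theorem 2.1). The other terms are the price of not knowing $\Sigma$. The upper and lower bounds match in the following two senses (see Appendix A.10).

**Corollary 1** *Let $k\ge2$ and*
$$\varepsilon_0=\sqrt{\frac{\log k}{p}}+\sqrt{\frac{\min(k,p)}{m}} .$$

(1) *If $\varepsilon_0\le c$, then*
$$c\varepsilon_0\le\inf_{\hat j}\sup_{\mathcal P}\left(\frac{E[\mathcal L(\hat j)]}{\mathcal R_0}-1\right)\le C\varepsilon_0,$$
*and $MC_p$ attains the upper bound.*

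(2) *A uniformly loss efficient rule exists if and only if $\varepsilon_0\to0$.*

(3) *The $GC_p$ criterion is uniformly loss efficient if and only if $\varepsilon_0\to0$ and $\alpha m/(n-k)\to2$.*

*Statements (2) and (3) also hold with "mean" in place of "loss".*

**Corollary 2** *Suppose that $k/n$ and $p/n$ have positive limits whose sum is less than 1. Restrict $\mathcal P$ to designs with $\kappa\le\kappa_n$, where $\kappa_n\ge1$. If $\kappa_n=o(n)$, then $MC_p$ is uniformly loss and mean efficient. Otherwise no rule has either property.*

## 4. Comparison of Criteria

Consider the setting of Yanagihara (2020), with fixed $k\ge2$ and all nonempty subsets as candidates. Theorems 1 and 3(1) show that the optimal rate for this one family is $p^{-1/2}+(n-p)^{-1/2}$. Uniform efficiency is therefore possible exactly when $p\to\infty$ and $n-p\to\infty$. Table 1 evaluates the penalty condition $\beta\to0$, whose necessity is proved in Appendix A.10 for the same family.

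**Table 1. Uniform efficiency for fixed $k$, $p\to\infty$ and $p/n\to c_0<1$**

| Criterion | $\alpha$ | Uniformly efficient |
|---|---|---|
| $C_p$ | $2$ | if and only if $c_0=0$ |
| $MC_p$ | $2(n-k)/(m-2)$ | always |
| BIC-type $C_p$ | $\log n$ | never |
| $HEGC_p$ (Yanagihara, 2020) | $2n/(n-p)+b_n$ | if and only if $b_n\to0$ |

The necessity statements in Corollaries 1 and 2 refer to the worst case over candidate families. For the single family of all nonempty subsets, we have proved that $\log k=o(p)$ is necessary. It is sufficient if $\min(k,p)=o(m)$, or if $\liminf m/n>0$ and $\kappa=o(n)$. The exact threshold for that family in the remaining cases is not determined here, because Theorem 3(2) uses a bound on the model size.

## Appendix

## A. Proofs of Lemmas and Theorems

We use three standard facts, valid for $t\ge0$.

- **(F1)** $P(|\chi_d^2-d|>2\sqrt{dt}+2t)\le2e^{-t}$ (Laurent and Massart, 2000, Lemma 1).
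- **(F2)** With probability at least $1-2e^{-t^2/2}$, all singular values of an $N\times d$ standard normal matrix, $N\ge d$, lie within $\sqrt d+t$ of $\sqrt N$ (Davidson and Szarek, 2001, Theorem II.13).
- **(F3)** An $L$-Lipschitz function of a standard normal vector differs from its median by more than $Lt$ with probability at most $2e^{-t^2/2}$ (Ledoux, 2001).

### A.1. Proof of Lemma 1

The chi-square variables in $\xi_j$ have at most $2\mathcal R(j)$ degrees of freedom. The trace is a centered normal variable with variance $\|(P_\ell-P_j)\Gamma\|^2\le2n\delta_j+2n\delta_\ell\le4\mathcal R(j)$. The tail bound follows from (F1) and the normal tail bound.

For $t\ge1$, (2) gives $\sum_je^{-t\gamma\mathcal R(j)}\le e^{-t}$. Hence $P\{\xi>C(\sqrt{t\gamma}+t\gamma)\}\le8e^{-t}$, and integration gives the bound on $E\xi$. ∎

### A.2. Proof of Lemma 2

Write $W=G'G$, where $G$ is $(n-k)\times p$ with independent normal entries of unit variance and $\|EG\|_{\rm op}^2=\tau$. After a rotation we may assume that $\Pi$ projects onto the first $d$ coordinates. Partition $G=(G_1,G_2)$ accordingly.

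The upper left block of $W^{-1}$ is $(G_1'QG_1)^{-1}$, where $Q$ projects onto the orthogonal complement of the columns of $G_2$. Almost surely $Q$ has rank $m+d-1$. Given $G_2$, we can therefore write
$$G_1'QG_1=(Z+B)'(Z+B),$$
where $Z$ is an $(m+d-1)\times d$ standard normal matrix and $\|B\|_{\rm op}^2\le\tau$. By (F2), with probability at least $1-2e^{-t}$ the singular values of $Z+B$ lie within $2\sqrt d+\sqrt\tau+\sqrt{2t}$ of $\sqrt m$. This proves (3).

Now take $d=1$. For a unit vector $v$, the variable $U=m/(v'\Omega v)$ is conditionally noncentral $\chi_m^2$, with noncentrality at most $\tau$. By (F1), for all $q\ge1$,
$$|U-m|_q\le C(\sqrt{qm}+q+\sqrt{q\tau}+\tau). \tag{A.1}$$
Moreover, $U$ is stochastically at least $\chi_m^2$, and $E(\chi_m^2)^{-s}\le(m-2s)^{-s}$ for positive integers $s<m/2$. Thus $|U^{-1}|_{2q}\le C/m$ for $1\le q\le m/10$, and
$$|v'Hv|_q\le|U-m|_{2q}\,|U^{-1}|_{2q}\le C\sqrt{(q+\tau)/m}.$$
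Write $A=\sum_ia_iv_iv_i'$ in spectral form. Minkowski's inequality gives (1).

For (2), assume $\sum_ia_i=1$. By convexity, $1/\mathrm{tr}(A\Omega)\le\sum_ia_i/(v_i'\Omega v_i)$. Now apply Minkowski's inequality and (A.1). ∎

### A.3. Proof of Lemma 3

Let $u=j\cup\ell$. Since $T_j-T_\ell=Y'(P_u-P_j)Y-Y'(P_u-P_\ell)Y$,
$$\|T_j-T_\ell\|_{\rm tr}\le4\mathcal R(j)+4\|P_u\mathcal E\|^2\le12(1+\xi_j)\mathcal R(j). \tag{A.2}$$
Condition on $P_\omega Y$, and let $\Pi$ project onto its row space, whose dimension is at most $\min(k,p)$. Then $T_j=\Pi T_j\Pi$ for every $j$, so $\eta(\mathcal J')\le12\|\Pi H\Pi\|_{\rm op}$. If $\min(k,p)\le\log\#\mathcal J'$, Lemma 2(3) finishes the proof.

Otherwise put $q=1+\log\#\mathcal J'+t$. By (A.2), Lemma 2(1) and Markov's inequality, each ratio in $\eta(\mathcal J')$ exceeds $C\sqrt{(q+\tau)/m}$ with probability at most $e^{-q}$. Sum over $\mathcal J'$. ∎

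### A.4. Proof of Lemma 4

Write $\hat j=\hat j_\alpha$. Since $|\mathcal L(j)-\mathcal R(j)|\le\xi_j\mathcal R(j)$ and $\mathcal L(j)\ge0$, we have $|\mathcal L_0/\mathcal R_0-1|\le\xi$. Also $\mathcal L(\hat j)\ge\mathcal L_0$. By Lemma 1, it remains to bound the mean of the positive part of $\mathcal L(\hat j)-\mathcal R_0$.

Expanding the squares gives
$$\mathrm{tr}(T_j-T_\ell)=n\delta_j-n\delta_\ell+2\,\mathrm{tr}\{\Gamma'(P_\ell-P_j)\mathcal E\}+\|P_\ell\mathcal E\|^2-\|P_j\mathcal E\|^2 .$$
Compare (4) at $\hat j$ and at $\ell$, and use $p|k_j-k_\ell|\le\mathcal R(j)$. This yields
$$\mathcal R(\hat j)-\mathcal R_0\le\{\xi_{\hat j}+(1+\xi_{\hat j})\eta+\beta\}\,\mathcal R(\hat j). \tag{A.3}$$
We consider three events.

*(i) $\xi_{\hat j}\le1/8$ and $\eta\le1/8$.* For $\beta\le1/8$, the factor in braces is less than $1/2$. Hence $\mathcal R(\hat j)\le2\mathcal R_0$, and
$$\mathcal L(\hat j)-\mathcal R_0\le4\{\xi+\min(\eta,1)+\beta\}\mathcal R_0 .$$

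*(ii) $\xi_{\hat j}>1/8$.* Since $\mathcal R(j)\ge1/\gamma\ge1$, Lemma 1 gives $E\xi_j^2\le C$. By the Cauchy–Schwarz inequality and Lemma 1, there is an absolute $c_1>0$ such that this event contributes at most
$$\sum_j\mathcal R(j)E[(1+\xi_j)I(\xi_j>1/8)]\le C\sum_j\mathcal R(j)e^{-c_1\mathcal R(j)}\le C\sum_je^{-\gamma\mathcal R(j)}\le C\gamma\mathcal R_0 .$$
Here we used $\gamma\le c_1/2$, (2) and $\gamma\mathcal R_0\ge1$.

*(iii) $\xi_{\hat j}\le1/8$ and $\eta>1/8$.* Here $\mathcal L(\hat j)\le2\mathcal R(\hat j)$. By the Cauchy–Schwarz inequality, it suffices to prove
$$|\mathcal R(\hat j)|_2\le CK^2\mathcal R_0. \tag{A.4}$$
Let $\Lambda=\max_j\mathrm{tr}T_j/\mathrm{tr}(T_j\Omega)$, with $0/0=0$. There are at most $2^k$ models, so Lemma 2(2) with $q=4k$ gives $|\Lambda|_4\le2^{1/4}C(1+4k/m)\le CK$. The minimality of $\hat j$ gives
$$\mathrm{tr}T_{\hat j}\le\Lambda\{\mathrm{tr}(T_\ell\Omega)+3pk\}.$$
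We also have $\mathrm{tr}T_\ell\le2\mathcal R_0+2\|P_\omega\mathcal E\|^2$ and $pk\le K\mathcal R_0$. Lemma 2(1) then gives $|\mathrm{tr}(T_\ell\Omega)|_4\le CK\mathcal R_0$. Hence $|\mathrm{tr}T_{\hat j}|_2\le CK^2\mathcal R_0$.

Finally, $\|(I_n-P_\omega)\Gamma\|^2\le\mathcal R_0$ implies
$$\mathcal R(j)\le\mathcal R_0+2\,\mathrm{tr}T_j+2\|P_\omega\mathcal E\|^2+pk$$
for every $j$. This proves (A.4). ∎

### A.5. Proof of Theorem 1

Since $D\ge\log2$, the number $d+\tau$ in Lemma 3, with $\mathcal J'=\mathcal J$, is at most $CD$. Choose a small absolute $c_2>0$, and then take the constant $c$ of the theorem sufficiently small. Lemma 3 applies for $0\le t\le c_2m$ and gives
$$P(\eta>1/8)\le2e^{-c_2m},\qquad E\min(\eta,1)\le C\sqrt{D/m}+2e^{-c_2m}.$$
Since $\log K\le D\le c_2m/8$, we have $K^2e^{-c_2m/2}\le e^{-c_2m/4}\le C\sqrt{D/m}$. Lemma 4 completes the proof. ∎

### A.6. Proof of Proposition 1

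Constants in this proof may depend on the bound on $k$.

Let $j\supsetneq j_*$. By (4), $\hat j_\alpha=j$ requires
$$\frac{\mathrm{tr}\{\mathcal E'(P_j-P_{j_*})\mathcal E\Omega\}}{p(k_j-k_{j_*})}\ge1+a .$$
The left side is $1+O_p(p^{-1/2}+m^{-1/2})$ by Lemma 2(1). Hence $P(\hat j_\alpha=j)\to0$.

Let $j\not\supseteq j_*$. Put $x=n\delta_j/p$ and $y=x/[4\{\sqrt x+(1+a)k\}]$, both of which diverge. By (4), $\hat j_\alpha=j$ requires at least one of
$$\mathrm{tr}T_j<px/4,\qquad\mathrm{tr}(T_{j_*}\Omega)>p\sqrt x,\qquad\mathrm{tr}T_j/\mathrm{tr}(T_j\Omega)\ge y .$$
The first event implies $\|P_\omega\mathcal E\|^2>px/4$. By fourth moment bounds, the first two events have probability $O(x^{-2})$. By Lemma 2(2) with $q=m$, the third has probability at most $(C/y)^m$.

Thus $P(\hat j_\alpha=j_*)\to1$. Since $n\delta_j/p\to\infty$ for $j\not\supseteq j_*$, we also have $P(\mathcal L_0=\mathcal L(j_*))\to1$, and $\mathcal R_0=pk_{j_*}$ eventually. Loss efficiency follows.

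Now let $\log(1+a)=O(m)$. Since $x\le C(1+a)y^2$, we get $xP(\hat j_\alpha=j)\to0$ for $j\not\supseteq j_*$. Therefore
$$E|\mathcal L(\hat j_\alpha)-\mathcal L(j_*)|\le\sum_jn\delta_jP(\hat j_\alpha=j)+E[\|P_\omega\mathcal E\|^2I(\hat j_\alpha\ne j_*)]=o(p),$$
which gives mean efficiency. ∎

### A.7. Proof of Lemma 5

Take $n$ large, so that $m\ge c_3n$ for a fixed $c_3>0$. Constants $C'$ may depend on $c_3$. Scale $X$ so that the eigenvalues of $X'X$ lie in $[1,\kappa]$.

Condition on $P_\omega Y=X\hat\Theta$. Number the variables so that the rows $\hat\theta_i'$ of $\hat\Theta$ have nonincreasing norms. Put $F_j=(I_n-P_j)X\hat\Theta$, so that $T_j=F_j'F_j$. The matrix $F_j$ is $X$ times a matrix that agrees with $\hat\Theta$ in the rows outside $j$. Hence
$$\sum_{i\notin j}\|\hat\theta_i\|^2\le\|F_j\|^2. \tag{A.5}$$

*Step 1: construction of the subspaces.* Let $r=\lceil n^{2/3}\kappa^{1/3}\rceil$. Then $r/n\to0$ and $\sqrt{\kappa n}/r\to0$. Let $\mathcal I_j$ consist of the first $r$ elements of $\omega\setminus j$, or of all of them if there are fewer than $r$.

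If $\#\mathcal I_j<r$, let $\Pi_j$ project onto the span of the $\hat\theta_i$ with $i\in\mathcal I_j$. Then $F_j(I_p-\Pi_j)=O$.

If $\#\mathcal I_j=r$, let $B$ consist of all rows of $\hat\Theta$ with index greater than $\max\mathcal I_j$, whether or not the index is in $j$. By (A.5), each of these rows has squared norm at most $\|F_j\|^2/r$. Let $\Pi_j$ project onto the span of the $\hat\theta_i$ with $i\in\mathcal I_j$ and the first $\min(r,\mathrm{rank}B)$ right singular vectors of $B$. Then
$$\|B(I_p-\Pi_j)\|_{\rm op}^2\le\|B\|^2/r\le n\|F_j\|^2/r^2 .$$
Only the rows of $\hat\Theta$ outside $j$ enter $F_j$. Those in $\mathcal I_j$ are annihilated by $I_p-\Pi_j$, and the others are rows of $B$. In both cases, therefore,
$$\|F_j(I_p-\Pi_j)\|_{\rm op}\le\frac{\sqrt{\kappa n}}r\|F_j\| .$$
It follows that $A_j=T_j-\Pi_jT_j\Pi_j=(I_p-\Pi_j)T_j+\Pi_jT_j(I_p-\Pi_j)$ satisfies
$$\|A_j\|\le\frac{2\sqrt{\kappa n}}r\,\mathrm{tr}T_j,\qquad\|A_j\|_{\rm tr}\le2\,\mathrm{tr}T_j. \tag{A.6}$$

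*Step 2: the low-dimensional part.* The projection $\Pi_j$ has rank at most $2r$ and depends on $j$ only through $\mathcal I_j$. There are thus at most $(en/r)^r$ such projections. Apply Lemma 2(3) with $t=2r\log(en/r)=o(n)$. With probability at least $1-2e^{-r}$, for all $j$,
$$|\mathrm{tr}(\Pi_jT_j\Pi_jH)|\le C'\sqrt{\frac{r\log(en/r)+\tau}n}\ \mathrm{tr}T_j. \tag{A.7}$$

*Step 3: the remainder.* Write $W=G'G$ as in Appendix A.2. Let $\mathcal S$ be the set of $(n-k)\times p$ matrices whose smallest singular value is at least $s=c_3\sqrt n/4$. We have $\sqrt{n-k}-\sqrt p\ge(m-1)/(2\sqrt n)$ and $\tau=o(n)$. Hence (F2) gives $P(G\notin\mathcal S)\le2e^{-c_3^2n/128}$.

For $G_1,G_2\in\mathcal S$ and $W_i=G_i'G_i$,
$$W_1^{-1}-W_2^{-1}=W_1^{-1}\{G_1'(G_2-G_1)+(G_2-G_1)'G_2\}W_2^{-1}.$$
This has Frobenius norm at most $2s^{-3}\|G_1-G_2\|$. Thus $G\mapsto\mathrm{tr}(A_jH)$ is Lipschitz on $\mathcal S$ with constant $C'\|A_j\|/\sqrt n$. Extend it to all $G$ with the same constant.

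By Markov's inequality, the extension exceeds $4E|\mathrm{tr}(A_jH)|$ in absolute value with probability at most $1/4+P(G\notin\mathcal S)<1/2$. By Lemma 2(1), its median is therefore at most $C'\|A_j\|_{\rm tr}\sqrt{(1+\tau)/n}$ in absolute value.

Apply (F3) with $t=2\sqrt n$, and sum over the $2^k\le e^n$ subsets. By (A.6), except with probability $2e^{-n}+P(G\notin\mathcal S)$, for all $j$,
$$|\mathrm{tr}(A_jH)|\le C'\left(\sqrt{\frac{1+\tau}n}+\frac{\sqrt{\kappa n}}r\right)\mathrm{tr}T_j .$$
Adding (A.7) proves the lemma, because $r\ge n^{2/3}$. ∎

### A.8. Proof of Theorem 2

Let $\mathcal J_1=\{j\in\mathcal J:k_j\le n\sqrt{\zeta_n}\}$. It has at most $e^{o(n)}$ elements. If it is nonempty, Lemma 3 with $t=n^{2/3}$ gives $\eta(\mathcal J_1)\le o(1)$, except with probability $2e^{-n^{2/3}}$.

For $j\in\mathcal J\setminus\mathcal J_1$ we have $np\le\mathcal R(j)/\sqrt{\zeta_n}$. By (F1), $\|\mathcal E\|^2\le2np$ except with probability $2e^{-cn}$. When this bound and the conclusion of Lemma 5 both hold,
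$$|\mathrm{tr}\{(T_j-T_\ell)H\}|\le\zeta_n\{4\mathcal R(j)+4\|\mathcal E\|^2\}\le(4\zeta_n+8\sqrt{\zeta_n})\mathcal R(j).$$
Thus $\eta$ is bounded by a non-random null sequence, except with probability $O(e^{-n^{2/3}})$. Since $1/\mathcal R_0\le\gamma\to0$, eventually $K\le2n^2$. Lemma 4 gives $\mathcal G(\alpha)\to0$. ∎

### A.9. Proof of Theorem 3

Let $v$ range over a finite set. Suppose that probability measures $\mathbb P_v$ and $\mathbb P_0$ satisfy $E_0(d\mathbb P_v/d\mathbb P_0)^2\le M$. For any events $\mathcal A_v$, the Cauchy–Schwarz inequality gives
$$\mathrm{ave}_v\,\mathbb P_v(\mathcal A_v)\le\{M\ \mathrm{ave}_v\,\mathbb P_0(\mathcal A_v)\}^{1/2}. \tag{A.8}$$

As in lower bounds for principal components (e.g., Cai *et al.*, 2013), we use rank-one perturbations of the covariance. Consider $\nu$ independent observations from $N_d(0,\Psi)$, where $\Psi^{-1}=I_d-\theta uu'$, $\|u\|=1$ and $0\le\theta\le1/4$. Relative to $\Psi=I_d$, the second moment of the likelihood ratio is
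$$\left(\frac{1-\theta}{\sqrt{1-2\theta}}\right)^{\nu}=\left(1+\frac{\theta^2}{1-2\theta}\right)^{\nu/2}\le e^{\nu\theta^2}. \tag{A.9}$$

The next lemma removes degrees of freedom by the classical device of a nearly flat prior. Let $d\le p$. Let $X_0$ be either $X$ or the empty matrix, with $k_0$ columns, and put $\nu=n-k_0-p+d$. Fix an $n\times d$ matrix $\Gamma_1$ with columns in the span of $X$, and finitely many positive definite $d\times d$ matrices $\Psi_v$. Define $Y=(Y_1,Y_2)$ by
$$Y_1=\Gamma_1+X_0U+Y_2\Xi+Z\Psi_v^{1/2}, \tag{A.10}$$
where $Z$ and $Y_2$ are independent standard normal matrices of sizes $n\times d$ and $n\times(p-d)$. For fixed $(v,U,\Xi)$, this is model (1) with a correct full model. Its mean is $(\Gamma_1+X_0U,O)$, and the upper left block of $\Sigma^{-1}$ is $\Psi_v^{-1}$.

**Lemma A.1** *Give the entries of $(U,\Xi)$ independent uniform distributions on $[-s,s]$. For large $s$, not depending on $\Gamma_1$, the law of $Y$ is within total variation distance $0.005$ of the law of a randomized function of $\nu$ independent $N_d(0,\Psi_v)$ vectors. The randomization does not depend on $v$.*

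*Proof.* Regress $Y_1-\Gamma_1$ on $(X_0,Y_2)$, which has full column rank almost surely. Then $Y$ is a function of $Y_2$, the coefficient estimate $(U',\Xi')'+V$, and the residual coordinates in an orthonormal basis determined by $Y_2$. The residual coordinates form $\nu$ independent $N_d(0,\Psi_v)$ rows, independent of $Y_2$.

The estimation error $V$, the residual coordinates and $Y_2$ are jointly independent of $(U,\Xi)$. Their joint law involves neither $s$ nor $\Gamma_1$. Deleting $V$ from the coefficient estimate therefore changes the law of $Y$ by at most $E\min\{1,\sum_{a,b}|V_{ab}|/(2s)\}$, which tends to 0 as $s\to\infty$. After this deletion, only the residual coordinates depend on $v$. ∎

**Proof of Theorem 3(1).** Fix an absolute $\lambda\in(0,1/10]$ such that $(4e^5\lambda)^{p/2}\le1/(400\sqrt p)$ for all $p\ge1$. Let $h$ be an integer with $2\le h\le\min(k,e^p)$, and write $[h]=\{1,\dots,h\}$. Take orthonormal vectors $e_1,\dots,e_k\in\mathbb R^n$, and put
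$$e_0=h^{-1/2}\sum_{i\le h}e_i,\qquad f_i=e_i-h^{-1/2}e_0\quad(i\le h).$$
The columns of $X$ are $x_i=e_0+\phi f_i$ for $i\le h$ and $x_i=e_i$ for $i>h$, where $\phi>0$. They span the same space as $e_1,\dots,e_k$. We use means
$$\Gamma=\phi^{-1}e_0\mu'+F,$$
where $\mu\ne0$ and the columns of $F$ lie in the span of the $f_i$.

Put $Q=\|e_0'\mathcal E\|^2$, $Q_{ii'}=\|(e_i-e_{i'})'\mathcal E\|^2/2$ and $B_i=\|(F-f_i\mu')\Sigma^{-1/2}\|^2$. Note that $\Gamma=\phi^{-1}x_i\mu'+F-f_i\mu'$ for $i\le h$. Let $\phi\to0$ with the dimensions fixed. The following statements hold with errors that tend to zero in $L^1$, uniformly over the parameters used below.

- If $j\cap[h]=\{i\}$, then $\mathcal L(j)\ge\mathcal L(\{i\})=Q+B_i+o(1)$.
- If $j$ contains distinct $i,i'\le h$, then $\mathcal L(j)\ge\|P_{\{i,i'\}}\mathcal E\|^2=Q+Q_{ii'}+o(1)$.
- If $j\cap[h]=\emptyset$, then $\mathcal L(j)\ge\phi^{-2}\mu'\Sigma^{-1}\mu\to\infty$.

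We shall construct parameters indexed by $v\in[h]$, and possibly by $\Xi$, with two properties. First,
$$B_i=B+gI(i\ne v),\qquad B+g\le4\lambda p,\qquad g\ge\lambda\sqrt p/10. \tag{A.11}$$
Second, for every $\phi$ and every rule, the event $\mathcal A_v=\{\hat j\cap[h]=\{v\}\}$ has probability at most $3/4$ at one of these parameters.

We first show that these properties suffice. Let $\mathcal N=\{\min_{i\ne i'}Q_{ii'}<4\lambda p\}$. The Chernoff bound $P(\chi_p^2\le xp)\le(ex)^{p/2}$ and $h\le e^p$ give $P(\mathcal N)\le1/(400\sqrt p)$. The three statements above imply
$$\mathcal L(\hat j)-\mathcal L(\{v\})\ge gI(\mathcal A_v^c)-4\lambda pI(\mathcal N)-o(1),$$
where the error is bounded independently of the rule.

Take $\phi$ small. At the parameter given by the second property, the right side has mean at least $g/4-g/10-o(1)\ge g/8$. Also $\mathcal R_0\le\mathcal R(\{v\})\le2p$. Further, $P(Q>10p)\le1/10$. Hence, with probability at least $1/4-1/400-1/10-o(1)>1/20$, we have both $\mathcal L(\hat j)-\mathcal L(\{v\})\ge g/2$ and $\mathcal L(\{v\})\le11p$. The pair is therefore $g/(22p)$-hard.

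It remains to construct the parameters. Let $u_1,u_2$ denote the first two coordinate vectors.

*(a) Unknown mean.* Take $h=\min(k,\lfloor e^p\rfloor)$, $\Sigma=I_p$, $\mu=\sqrt{\lambda p}\,u_1$ and $F=\sqrt{\lambda\log h}\,f_vu_1'$. Since $f_v'f_i=I(i=v)-1/h$, (A.11) holds with $g=2\lambda\sqrt{p\log h}$.

Use (A.8) with the reference measure given by $F=O$. We may take $M=h^\lambda$, and the events $\mathcal A_v$ are disjoint. Their average probability is thus at most $h^{-(1-\lambda)/2}\le2^{-0.45}<3/4$. This gives $\rho=c\min(1,\sqrt{\log k/p})$.

*(b) Unknown covariance.* Put $\nu=n-p+2=m+k+1$. If $p<\nu$, then (a) already gives $\rho\ge c/\sqrt\nu$. Otherwise take $h=2$ and
$$\mu=\sqrt{\lambda p/2}\,(u_2-u_1),\qquad F=\sqrt{\lambda p/2}\,f_1(u_1+u_2)' .$$
Use (A.10) with $d=2$ and $X_0$ empty. Let $\Gamma_1$ be the first two columns of $\Gamma$, and let $\Psi_v^{-1}=I_2-\theta u_vu_v'$ with $\theta=1/(10\sqrt\nu)$.

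Since $f_2=-f_1$ and $\|f_1\|^2=1/2$, we get $B_i=\lambda p\{1-\theta I(i=v)\}$. Thus (A.11) holds with $g=\lambda p\theta$. By Lemma A.1, (A.8) and (A.9), the prior probability of $\mathcal A_v$ is at most $(e^{0.01}/2)^{1/2}+0.005<3/4$. This gives $\rho=c/\sqrt\nu$.

Choosing the better of the two designs proves part (1). ∎

**Proof of Theorem 3(2).** Take orthonormal vectors $g_1,\dots,g_d,e_1,\dots,e_{k-2d}$. Take $w_1,\dots,w_d$ orthogonal to all of them, with Gram matrix $I_d+\mathbf 1_d\mathbf 1_d'$. Put $\phi^2=1/\{8(d+1)\}$.

The columns of $X$ are the $e_i$ and the $d$ pairs $g_a\pm\phi w_a$. The eigenvalues of $X'X$ are $2$, $1/4$, $2\phi^2$ and, if $k>2d$, $1$. Hence $\kappa=8(d+1)$.

Use (A.10) with $X_0=X$, so that $\nu=m+d-1$. For $v\in\{-1,1\}^d$ and $t>0$, set
$$\Psi_v^{-1}=I_d-\frac\theta dvv',\qquad\theta=\frac1{10}\sqrt{\frac d\nu},\qquad\Gamma_1=tF,\qquad F=\phi^{-1}\Big(g_1+\sum_ie_i,\ g_2,\dots,g_d\Big).$$
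Define $B_v(j)=\mathrm{tr}\{F'(I_n-P_j)F\Psi_v^{-1}\}$.

For $\sigma\in\{-1,1\}^d$, let $j_\sigma$ be the model containing all the $e_i$ and the $d$ columns $g_a+\sigma_a\phi w_a$. These $d$ columns have Gram matrix $I_d+\phi^2(I_d+\sigma\sigma')$. Therefore
$$F'(I_n-P_{j_\sigma})F=\phi^{-2}\big[I_d-\{I_d+\phi^2(I_d+\sigma\sigma')\}^{-1}\big]=a_1I_d+a_2\sigma\sigma',$$
where $a_1=1/(1+\phi^2)$ and $a_2=8a_1/9\in[1/2,1]$. It follows that
$$0<B_v(j_\sigma)=a_1(d-\theta)+a_2d\{1-\theta(\sigma'v/d)^2\}\le2d. \tag{A.12}$$

Every other $j\in\mathcal J$ omits some $e_i$ or both members of some pair. The corresponding $e_i$ or $g_a$ is then orthogonal to $X_j$, so $B_v(j)\ge(1-\theta)/\phi^2\ge7d$.

Let $\mathcal A_v$ be the event that $\hat j=j_\sigma$ for some $\sigma$ with $(\sigma'v/d)^2>0.9$. By (A.12), outside $\mathcal A_v$ we have
$$B_v(\hat j)\ge(1+\theta/40)\min_{j\in\mathcal J}B_v(j). \tag{A.13}$$

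For fixed $\sigma$ and uniform $v$, Hoeffding's inequality gives $P\{(\sigma'v/d)^2>0.9\}\le2e^{-0.45d}$. By Lemma A.1, (A.8) and (A.9), the prior probability of $\mathcal A_v$ is at most
$$(2e^{-0.44d})^{1/2}+0.005<0.92 .$$
Thus, for every $t$ and every rule, (A.13) has probability at least $0.08$ at some $(v,U,\Xi)$.

Finally, keep $s$ fixed and let $t\to\infty$. Then $E\max_j|\mathcal L(j)/t^2-B_v(j)|\to0$, uniformly over the support of the prior. At the parameter just found, it follows that
$$\frac{E[\mathcal L(\hat j)]}{\mathcal R_0}\ge1+\frac\theta{500}-o(1),\qquad P\big(\mathcal L(\hat j)\ge(1+\theta/50)\mathcal L_0\big)\ge0.08-o(1).$$
The pair is therefore $\theta/600$-hard. ∎

### A.10. Proofs of Corollaries 1 and 2

Suppose that $\varepsilon_0\le c$. Then $\log(2k)\le2\min(k,p)$. By (3) and Theorem 1,
$$\sup_{\mathcal P}\mathcal G(\alpha)\le C(\varepsilon_0+\beta)\qquad\text{whenever }\beta\le c .$$
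For $MC_p$ we have $\beta\le C\varepsilon_0$. This proves the upper bound and the sufficiency statements in Corollary 1.

Next, for all dimensions some pair is $c\min(1,\varepsilon_0)$-hard. If $k\le3$ or $p=1$, this follows from Theorem 3(1). Otherwise use also Theorem 3(2), with $d=\min(\lfloor k/2\rfloor,p)$. This proves the lower bound and the necessity of $\varepsilon_0\to0$.

It remains to show that $\beta\to0$ is necessary when $\varepsilon_0\to0$. In this case $p\to\infty$ and $m\to\infty$. Suppose that, along a subsequence, $a=\alpha m/(n-k)-1\to a_0\in[-1,\infty]$ with $a_0\ne1$. Choose $b>0$ strictly between $a_0$ and 1.

Take all nonempty subsets as candidates, orthonormal columns $x_i$, and $\Sigma=I_p$. Let the first two rows of $\Theta$ have squared norms $3p$ and $bp$, and let the others vanish. Put $z_i=Y'x_i$. Up to a term free of $j$, (4) equals
$$\sum_{i\in j}\{(1+a)p-z_i'\Omega z_i\}.$$
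By Lemma 2(1), $z_2'\Omega z_2/p\to1+b$ in probability. With probability tending to one, therefore, either $1\notin\hat j_\alpha$, or $1\in\hat j_\alpha$ and variable 2 is selected exactly when $b<1$. Hence
$$\mathcal L(\hat j_\alpha)/p\ge\min\{3,\,1+\max(1,b)\}-o_p(1).$$
The models $\{1\}$ and $\{1,2\}$ show that $\mathcal R_0/p\le1+\min(1,b)$ and $\mathcal L_0/p\le1+\min(1,b)+o_p(1)$. Since $b\ne1$, both efficiencies fail. This completes the proof of Corollary 1.

For Corollary 2, suppose first that $\kappa_n=o(n)$. By (3), Theorem 2 applies to every sequence in the restricted class, so the convergence is uniform. Otherwise $\kappa_n/n$ is bounded away from zero along a subsequence. Apply Theorem 3(2) there with $d=\min(\lfloor k/2\rfloor,p,\lfloor\kappa_n/8\rfloor-1)$, which is of order $n$. The resulting pairs belong to the restricted class and are $\rho$-hard with $\rho$ bounded away from zero. ∎
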